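\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{booktabs}

\def\cost{\textsf{cost}}
\def\Fix{\textsf{Fix}}
\def\Seq{\textsf{Seq}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\A{\mathcal{A}}
\def\T{\mathcal{T}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\title{Cumulative Envy Beyond Additive Valuations, and the Value of Choosing the Arrival Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cumulative Envy Beyond Additive Valuations}
\institute{}
\maketitle

\begin{abstract}
We study how much envy must accumulate when $m$ indivisible goods are handed out irrevocably, one per round, to $n$ agents with monotone valuations that are known in advance. The objective is the cumulative maximum envy of Goldberg, Robinson and Teh, and marginal values are at most $1$. For every fixed prime power $n$, we determine its worst case up to constant factors. When the arrival order is given, it is $\Theta(m\sqrt{\log m})$ for submodular valuations and $\Theta(m^{4/3})$ for XOS, subadditive and general monotone valuations, compared with $\Theta(m)$ for additive ones. When the order may be chosen, it is $\Theta(m)$ for all these classes. The last bound follows from a stronger statement: if $n$ is a prime power, then for arbitrary monotone valuations the goods can be ordered and allocated so that every prefix is envy-free up to $n^2-2$ goods. No bound independent of $n$ is possible. For arbitrary $n$, our lower bounds still hold, and every prefix can be kept envy-free up to $3n^2/\varepsilon$ goods if the order may be chosen and an $\varepsilon$ fraction of the goods may be withheld. The upper bounds are topological existence results.
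\end{abstract}

\section{Introduction}
A basic theorem of discrete fair division, due to Lipton et al.~\cite{lipton}, says that envy can always be bounded by the largest marginal value of a single good. It assumes nothing about the valuations except monotonicity, so it covers substitutes and complements alike. Its proof, \emph{envy-cycle elimination}, hands out the goods one at a time and keeps envy bounded after every step. However, it also makes agents exchange their entire bundles along the way. It therefore does not describe a process that could be run when the goods are permits, apartments or contracts, which cannot be taken back.

\emph{Temporal fair division}~\cite{cookson,elkind,he} studies such irrevocable processes under full information. Goldberg, Robinson and Teh~\cite{grt} recently proposed to evaluate a process by its \emph{cumulative maximum envy} $\sum_t c_t$, where $c_t$ is the largest envy after round $t$. They consider two models, in which the order of the goods is either given or chosen by the algorithm, and they ask what control over the order achieves. Their valuations are additive. In that case, for a fixed number of agents, bounded envy can be maintained under every order, so in the worst case this control is worth only a constant factor.

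This leaves two questions about the setting of Lipton et al.
\begin{quote}
\emph{Does bounded envy survive when bundles cannot be exchanged? If it does not, can control over the order take the place of the exchanges?}
\end{quote}
We show that the first answer is no, already for two agents with submodular valuations. The second answer is yes whenever the number of agents is a prime power, even for arbitrary monotone valuations.

\subsection{Our Contributions}
Our results combine into the following theorem.

\begin{theorem}\label{thm:main}
Fix a prime power $n\ge2$, and let all marginal values lie in $[0,1]$. As $m\to\infty$, the worst case of the optimal cumulative maximum envy is as follows.
\begin{center}\normalfont
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
Valuations & Given order & Chosen order\\
\midrule
Additive (known) & $\Theta(m)$ & $\Theta(m)$\\
Submodular & $\Theta(m\sqrt{\log m})$ & $\Theta(m)$\\
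XOS, subadditive, or monotone & $\Theta(m^{4/3})$ & $\Theta(m)$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds hold for every fixed $n\ge 2$.
\end{theorem}

In Section~\ref{sec:lower}, we prove the lower bounds for a given order. In Section~\ref{sec:upper}, we match them when $n$ is a prime power. For submodular valuations and fixed prime-power $n$, we also show that the worst unavoidable envy in a \emph{single} round is $\Theta(\log m)$. The average height of the envy curve and its peak thus have different orders of growth.

In Section~\ref{sec:seq}, we let the algorithm choose the order. For prime-power $n$ and arbitrary monotone valuations, we obtain a process in which every prefix is envy-free up to $n^2-2$ goods (Theorem~\ref{thm:seq}). For two agents, this is EF2 in every round. The bound cannot be replaced by $o(\sqrt{n/\log n})$ (Proposition~\ref{prop:n}). For arbitrary $n$, we obtain the bound $3n^2/\varepsilon$ if $\varepsilon m$ goods may be withheld (Theorem~\ref{thm:all}).

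We do not obtain matching upper bounds for complete allocations when $n$ is not a prime power, and we do not give efficient algorithms.

\subsection{Related Work}
\noindent\textbf{Temporal Fair Division.}
For additive valuations and a given order, He et al.~\cite{he} show that envy-freeness up to one good (EF1) can be maintained in every round for two agents, but not for three or more. Cookson et al.~\cite{cookson} and Elkind et al.~\cite{elkind} identify further tractable cases. Limited control over the order is studied by Choi and Li~\cite{choi} and Amanatidis et al.~\cite{buffers}. Goldberg et al.~\cite{grt} give hardness results and approximation algorithms for the objective used here. We are not aware of earlier bounds on the envy curve of an irrevocable process for non-identical, non-additive valuations of the generality considered here.

\medskip\noindent\textbf{Discrepancy.}
Hollender et al.~\cite{hmms} and Dupr\'e la Tour and Fujii~\cite{df} balance $k$ Lipschitz set functions to within roughly $\sqrt{k\log k}$, using a prime or prime-power number of parts, by necklace splitting followed by independent rounding. Theorem~\ref{thm:upper-mon} is a direct application of their method, and Theorem~\ref{thm:lower-xos} shows that it is optimal for our problem. Both papers point out that Beck's partial coloring method~\cite{beck}, which would be needed to go further, relies on additivity. Theorem~\ref{thm:upper-sub} provides a substitute for it. Rocha Avila et al.~\cite{rrw} treat sparse families of coverage functions. Our submodular lower bound uses the Haar system, in the spirit of~\cite{kunisky}. A similar gap between $\log m$ and $\sqrt{\log m}$ appears in lower bounds for the discrepancy of permutations~\cite{nnn,franks}.

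\medskip\noindent\textbf{Topological Methods.}
The prime-power restriction comes from the tools behind the topological Tverberg theorem~\cite{ozaydin,volovikov,sarkaria}. Lemma~\ref{lem:tree} is a variant of the Borsuk--Ulam theorem for trees that Gromov used for the waist of the sphere~\cite{gromov,memarian}; see also~\cite{bs}. Lemma~\ref{lem:chain} is close to the multilabeled Fan lemma of Meunier and Su~\cite{ms}. The difference is that we prescribe \emph{where} along a chain each labeling must vary, and this turns a simplex into a schedule.

\section{Preliminaries}\label{sec:prelims}
Let $N=[n]$ be the set of agents and $G$ a set of $m$ goods. Each agent $i$ has a monotone valuation $v_i\colon2^G\to\R_{\ge0}$ with $v_i(\varnothing)=0$. A valuation is \emph{normalized} if all its marginal values $v(B\cup\{g\})-v(B)$ are at most $1$. It is \emph{submodular} if the marginal value of each $g\notin B$ is nonincreasing in $B$, and \emph{XOS} if it is a maximum of nonnegative additive valuations. The classes of additive, submodular, XOS, subadditive and monotone valuations are nested in this order.

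An order $\pi=(g_1,\dots,g_m)$ and an allocation sequence $S\in N^m$ determine the bundles $A_i^t$ held after each round $t$. As in~\cite{grt}, we let
\[
c_t:=\max_{i,j\in N}\bigl(v_i(A_j^t)-v_i(A_i^t)\bigr),\qquad \cost(S,\pi):=\sum_{t=1}^m c_t .
\]
Theorem~\ref{thm:main} concerns $\sup_{\mathbf v}\max_\pi\min_S\cost(S,\pi)$ (given order) and $\sup_{\mathbf v}\min_\pi\min_S\cost(S,\pi)$ (chosen order), where $\mathbf v$ ranges over profiles of normalized valuations in the class. A partial allocation is \emph{EF$k$} if for all $i,j$ there is a set $Q$ of at most $k$ goods with $v_i(A_i)\ge v_i(A_j\setminus Q)$. For normalized valuations, this bounds envy by $k$.

The additive row of the table is known. Identical goods of value $1$ force cost at least $(1-1/n)m$ under every order~\cite[Lemma~1]{grt}, which also gives all lower bounds in the last column. For the upper bound, B\'ar\'any and Grinberg~\cite{bg} show the following. Given subsets of the unit ball of a $d$-dimensional normed space, each with $0$ in its convex hull, one can pick a vector from each so that all prefix sums have norm at most $2d$. Offering in round $t$ the vectors $\bigl(v_i(g_t)(\mathbf 1[a=j]-1/n)\bigr)_{i,a}$, one for each $j\in N$, gives $c_t\le4n^2$.

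\medskip\noindent\textbf{Topological tools.}
Let $p$ be a prime and $H=\Z_p^\nu$, of order $q=p^\nu$. The group $H$ acts by translating coordinates on $\R^H$, on the probability simplex $\Delta\subset\R^H$, and on $W:=\{x\in\R^H:\sum_ax_a=0\}$. For $K\ge1$ and $D=(q-1)K$, let $E(K)$ be the join of $D+1$ copies of $H$. A point of $E(K)$ consists of weights $\lambda_0,\dots,\lambda_D\ge0$ that sum to $1$, with a \emph{label} in $H$ for each positive weight. The group acts freely by adding an element to all labels. We use two standard facts; see~\cite{ozaydin,volovikov,sarkaria} and the survey~\cite{bz}.

\begin{fact}\label{fact:cocycle}
Let a finite $p$-group $\Gamma$ freely permute the cells of a finite regular cell complex $X$, and let $V$ be a real representation of dimension $D$. If an equivariant map $\Phi\colon X\to V$ has no zero on the $(D-1)$-skeleton, then $o_\Phi(\sigma):=\deg(\Phi|_{\partial\sigma})\bmod p$ is a cocycle on $X/\Gamma$. It represents the mod-$p$ Euler class $\mathrm{eu}(V)\in H^D(X/\Gamma;\F_p)$. If this class is nonzero, every equivariant map $X\to V$ has a zero.
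\end{fact}

\begin{fact}\label{fact:euler}
The class $\mathrm{eu}(W^K)=\mathrm{eu}(W)^K$ is nonzero in $H^{(q-1)K}(E(K)/H;\F_p)$.
\end{fact}

All maps are continuous. Orientations cause no difficulty, since either $p=2$ or the group has odd order.

A point $\omega\in E(K)$ can be read as a cut necklace. Divide $[0,m]$ into consecutive labeled intervals of lengths $m\lambda_0,\dots,m\lambda_D$, and let $w_g(\omega)\in\Delta$ record how much of the unit interval of good $g$ carries each label. The map $w=(w_g)_{g\in G}$ is continuous and equivariant. We call $g$ \emph{split} if $w_g(\omega)$ is not a vertex of $\Delta$. At most $(q-1)K$ goods are split.

\section{Impossibility Results}\label{sec:lower}
In both constructions, a few \emph{hard} goods arrive first, and the remaining goods are identical \emph{fillers}. As fillers accumulate, they change the values of the hard goods, and so one early decision is tested many times.

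\begin{theorem}\label{thm:lower-sub}
For every fixed $n\ge2$, there are normalized submodular valuations and an order under which every allocation sequence has cost $\Omega(m\sqrt{\log m})$ and has a round with $c_t=\Omega(\log m)$.
\end{theorem}
\begin{proof}
Let $r=2^d$ be the largest power of two with $13nr^3\le m$, and put $w=2r^2$ and $Y=4r^3$. There is a hard good $g$ for each of the $r-1$ dyadic intervals $[a_g,b_g)\subseteq[0,r)$ of length at least $2$. Let $z_g$ be its midpoint, and let $h_g$ equal $1$ on $[a_g,z_g)$, $-1$ on $[z_g,b_g)$, and $0$ elsewhere. At least $3nY$ fillers follow.

Write a bundle as $(T,y)$, where $T$ is its set of hard goods and $y$ its number of fillers. With $\beta_{g,\theta}(T,y):=\min\{\mathbf 1[g\in T]+y/w,\ 2\theta\}$, define
\[
v_1:=\frac y2+\sum_g\beta_{g,z_g},\qquad v_j:=\frac y2+\frac12\sum_g(\beta_{g,a_g}+\beta_{g,b_g})\quad(j\ge2).
\]
These are sums of budget-additive functions, so they are submodular. A hard good has marginal value at most $1$, and a filler has marginal value in $[\frac12,\frac12+\frac1{2r}]$. Hence the valuations are normalized. Moreover, if two agents hold $y$ and $y'$ fillers after round $t$, then
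\begin{equation}\label{eq:sync}
c_t\ge|y-y'|/2-r .
\end{equation}

Suppose some agent ends with fewer than $Y$ fillers. In each of the last $Y$ rounds, another agent holds at least $2Y$, so $c_t\ge r^3$ and we are done. We may therefore assume that every agent receives at least $Y$ fillers.

Let $T_i$ be the hard goods given to agent $i$. For $j\ge2$ and $k\in\{0,\dots,r-1\}$, put
\[
D_j(k):=\sum_{g\in T_j}h_g(k)-\sum_{g\in T_1}h_g(k).
\]
The function $u:=v_1-v_2$ is $\frac1{2r}$-Lipschitz in $y$. If $2kw<y\le(2k+1)w$, then $\beta_{g,\theta}(T,y)-\beta_{g,\theta}(\varnothing,y)=\mathbf 1[g\in T]\,\mathbf 1[k<\theta]$ for integer $\theta$, and hence $u(T,y)-u(\varnothing,y)=\frac12\sum_{g\in T}h_g(k)$. Consider a round $t$ in which agent $j$ holds such a number $y$ of fillers and agent $1$ holds $y'$. Adding the envies of these two agents and using~\eqref{eq:sync} gives
\[
2c_t\ge u(T_j,y)-u(T_1,y')\ge\tfrac12D_j(k)-\frac{2c_t+2r}{2r},
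\]
so that
\begin{equation}\label{eq:haar}
3c_t+1\ge\tfrac12D_j(k).
\end{equation}
For every $j$, each $k$ contributes $w$ such rounds, and these are distinct for distinct $k$.

Let $k$ be uniformly random, and reveal its binary digits from the top. Then $D_j$ is the final value of a martingale with $d$ conditionally symmetric increments in $\{0,\pm1\}$. Thus $\E D_j=0$ and $\E D_j^4\le3d^2$. Also $\E D_j^2=\sum_{g\in T_1\cup T_j}(b_g-a_g)/r$. The sum over all hard goods is $d$, so $\E D_j^2\ge d/n$ for some $j$. For this $j$, H\"older's inequality gives
\[
2\,\E\max\{D_j,0\}=\E|D_j|\ge\frac{(\E D_j^2)^{3/2}}{(\E D_j^4)^{1/2}}\ge\sqrt{\frac d{3n^3}} .
\]
Summing~\eqref{eq:haar} yields cost $\Omega(wr\sqrt d)=\Omega(m\sqrt{\log m})$.

For the second claim, descend through the dyadic intervals. At $g$, enter the half where $h_g=-1$ if $g\in T_1$, and the other half otherwise. At the resulting point $k$, the value $D_j(k)$ counts the visited goods in $T_1\cup T_j$. It is at least $d/n$ for some $j$, and~\eqref{eq:haar} applies. \qed
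\end{proof}

Under submodularity, the marginal value of a good can only fall as a bundle grows. An XOS valuation lets it oscillate, which allows many more tests. Call an agent a \emph{counter} if her valuation is $|B|$.

\begin{lemma}\label{lem:xos}
Let $w,R$ be positive integers and $Y\ge2wR$ a multiple of $2w$. Let $\theta_0,\dots,\theta_{R-1}\colon2^G\to\R$ change by at most $1/w$ when a good is added. Put $h(B,y):=\mathrm{dist}(y,2w\Z)\cos\theta_\ell(B)$ for $y$ in the \emph{window} $[Y+2w\ell,\,Y+2w(\ell+1)]$, and $h(B,y):=0$ outside these $R$ windows. Then
\[
v(B):=\tfrac12|B|+\tfrac12\min\{|B|,Y\}+\tfrac1{16}h(B,|B|)
\]
is a normalized XOS valuation. If agent $i$ has this valuation, agent $j$ is a counter, and $|A_j^t|=y$, then $c_t\ge\frac1{32}\bigl(h(A_j^t,y)-h(A_i^t,y)\bigr)$.
\end{lemma}
\begin{proof}
Adding a good changes $h(B,|B|)$ by at most $2$. The marginal value of a good at $B$ is therefore $1$ if $|B|<Y$, lies in $[\frac38,\frac58]$ if $Y\le|B|<2Y$, and is $\frac12$ otherwise. In these three cases, the average $v(B)/|B|$ is $1$, at least $\frac58$, and at least $\frac12$, respectively. So $v$ is monotone and normalized, and the average never increases when a good is added. Hence $v(T)=\max_{B\ne\varnothing}\frac{v(B)}{|B|}|T\cap B|$, which is XOS.

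Let $F(B,y):=\frac12y+\frac12\min\{y,Y\}+\frac1{16}h(B,y)$. Its increments in $y$ lie in $[0,1]$. Since $j$ is a counter, $|A_i^t|\le y+c_t$, and so $v(A_i^t)\le F(A_i^t,y)+c_t$. Therefore $c_t\ge v(A_j^t)-v(A_i^t)\ge F(A_j^t,y)-F(A_i^t,y)-c_t$. \qed
\end{proof}

Let $\delta(\alpha,\beta):=\sqrt{2-2\cos(\alpha-\beta)}$ be the distance between the points of the unit circle at angles $\alpha$ and $\beta$. One of the two coordinates of these points differs by at least $\delta/\sqrt2$, so
\begin{equation}\label{eq:phase}
\max_{b\in\{0,1,2,3\}}\Bigl(\cos\bigl(\alpha+\tfrac{b\pi}2\bigr)-\cos\bigl(\beta+\tfrac{b\pi}2\bigr)\Bigr)\ge\frac{\delta(\alpha,\beta)}{\sqrt2}.
\end{equation}

\begin{theorem}\label{thm:lower-xos}
For every fixed $n\ge2$, there are normalized XOS valuations and an order under which every allocation sequence has cost $\Omega(m^{4/3})$. All agents but one can be taken to be additive.
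\end{theorem}
\begin{proof}
Put $r=w^2$, $k=80n^2r$ and $Y=8kw$, where $w$ is the largest integer for which $4nY\le m$. Thus $w=\Theta(m^{1/3})$. We first find vectors $M_0,\dots,M_{k-1}\in\{\pm1\}^r$ such that
\begin{equation}\label{eq:matrix}
\frac1k\sum_{\ell<k}\bigl(1-\cos(\langle M_\ell,x\rangle/w)\bigr)\ge\frac1{6n}
\end{equation}
for every $x\in\{0,\pm1\}^r$ with at least $r/n$ nonzero entries. For uniformly random vectors and a fixed $x$, each summand lies in $[0,2]$ and has mean at least $1-\cos(1/w)^{r/n}\ge1-e^{-1/(2n)}\ge\frac1{3n}$. By Hoeffding's inequality, \eqref{eq:matrix} fails with probability at most $e^{-k/(72n^2)}<3^{-r}$. A union bound gives the vectors.

The first $r$ goods are hard. Let $x(B)\in\{0,1\}^r$ indicate the hard goods in $B$. Agent $1$ has the valuation of Lemma~\ref{lem:xos} with $R=4k$ and
\[
\theta_{4\ell+b}(B):=\langle M_\ell,x(B)\rangle/w+b\pi/2\qquad(\ell<k,\ b\in\{0,1,2,3\}).
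\]
All other agents are counters. If a counter ends with fewer than $2Y$ goods, her envy is at least $Y$ in each of the last $nY$ rounds, and we are done.

Otherwise, choose $j\ge2$ such that agents $1$ and $j$ together receive at least $r/n$ hard goods. The size of $j$'s bundle takes every value in $[Y,2Y]$, and all hard goods have arrived by then. Apply~\eqref{eq:matrix} to $x=x(A_j^m)-x(A_1^m)$, and let $\delta_\ell:=\delta(\langle M_\ell,x\rangle/w,0)$. Since $\delta(\alpha,0)\ge1-\cos\alpha$, we have $\sum_\ell\delta_\ell\ge k/(6n)$. For each $\ell$, choose $b$ by~\eqref{eq:phase}. The numbers $\mathrm{dist}(y,2w\Z)$ sum to $w^2$ over window $4\ell+b$. Lemma~\ref{lem:xos} now gives
\[
\cost(S,\pi)\ge\frac{w^2}{32\sqrt2}\sum_{\ell<k}\delta_\ell\ge\frac{nw^4}4=\Omega(m^{4/3}). \tag*{\qed}
\]
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}
In this section, $n$ is a prime power, and we identify $N$ with the group $H$ of order $n$. The order $\pi$ is given, and $G^t:=\{g_1,\dots,g_t\}$. The \emph{profile} of an allocation $\A=(A_a)_{a\in H}$ is the array
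\[
P(\A)(i,a,t):=v_i(A_a\cap G^t),
\]
extended to real $t\in[0,m]$ by linear interpolation. To \emph{round} $x\in\Delta^G$ means to give each good $g$ independently to an agent drawn from $x_g$.

\begin{theorem}\label{thm:upper-mon}
If $n$ is a prime power and the valuations are monotone and normalized, then every order admits an allocation sequence of cost at most $(n^2+1)m^{4/3}$.
\end{theorem}
\begin{proof}
Let $R=\lceil m^{1/3}\rceil$, call the multiples of $R$ in $[m]$ \emph{checkpoints}, and put $K=n\lfloor m/R\rfloor$. For $\omega\in E(K)$, let $\A$ be the rounding of $w(\omega)$. For each agent $i$ and checkpoint $t$, project $(\E P(\A)(i,a,t))_{a\in H}$ onto $W$. This defines an equivariant map $E(K)\to W^K$, which has a zero by Facts~\ref{fact:cocycle} and~\ref{fact:euler}.

At this zero, at most $D\le n^2m^{2/3}$ goods are split. By the Efron--Stein inequality, each entry of $P(\A)$ has variance at most $D/4$. At a checkpoint, $c_t$ is at most twice the largest deviation of the $n^2$ entries from their means, so $\E c_t\le2\sqrt{n^2D/4}\le n^2m^{1/3}$. Envy grows by at most $1$ per round, so $\E c_t\le(n^2+1)m^{1/3}$ for all $t$. \qed
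\end{proof}

For submodular valuations, we would like to round the split goods more carefully, in several stages. The difficulty is that a later stage changes the marginal values on which the earlier stages relied. We therefore choose all stages at once. We build a tree of increasingly integral allocations, and require siblings to agree on the average profile of the \emph{leaves} below them.

Let $\T$ be the set of words over $H$ of length less than $L$. These are the internal nodes of a tree whose leaves are the words of length $L$. A family $\gamma=(\gamma_u)_{u\in\T}$ of elements of $H$ permutes the nodes by $\gamma(\varnothing)=\varnothing$ and $\gamma(ub)=\gamma(u)(b+\gamma_u)$. These permutations form a $p$-group $\Gamma$. For positive integers $K_*,K_0,\dots,K_{L-1}$, put
\[
X:=E(K_*)\times\prod_{u\in\T}E(K_{|u|}),\qquad V:=W^{K_*}\oplus V',
\]
where $V'$ consists of the families $(y_{ub})_{u\in\T,b\in H}$ with $y_{ub}\in\R^{K_{|u|}}$ and $\sum_by_{ub}=0$ for each $u$. The group $H\times\Gamma$ acts as follows.
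\begin{itemize}
\item An element of $H$ is added to all labels in all factors of $X$. It acts on $W^{K_*}$ as usual, and on $V'$ through any linear action that commutes with $\Gamma$.
\item An element $\gamma\in\Gamma$ fixes the first factors of $X$ and $V$. It acts on the rest by $(\gamma\omega)_{\gamma(u)}=\omega_u+\gamma_u$ and $(\gamma y)_{\gamma(ub)}=y_{ub}$.
\end{itemize}

\begin{lemma}\label{lem:tree}
Every $(H\times\Gamma)$-equivariant map $X\to V$ has a zero.
\end{lemma}
The proof is in Appendix~\ref{app:tree}.

\begin{theorem}\label{thm:upper-sub}
If $n$ is a prime power, $m\ge2$, and the valuations are submodular and normalized, then every order admits an allocation sequence with cost $O(n^{7.5}m\sqrt{\log m})$ and with $c_t=O(n^7\log m)$ in every round.
\end{theorem}
\begin{proof}
\emph{Step 1: Variation.} Let $\|P\|$ be the sum, over $i$ and $a$, of the total variation of $t\mapsto P(i,a,t)$. For $g\notin B$, the difference $v_i((B\cup\{g\})\cap G^t)-v_i(B\cap G^t)$ is zero until $g$ arrives. It then rises to at most $1$, and afterwards is nonnegative and nonincreasing by submodularity. Its total variation is thus at most $2$. Moving a good affects two bundles, so
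\begin{equation}\label{eq:var}
\|P(\A)-P(\A')\|\le4n\cdot\#\{\text{goods on which $\A$ and $\A'$ differ}\}.
\end{equation}

\medskip\noindent\emph{Step 2: Reducing uncertainty.} For $x\in\Delta$ and $a\in H$, let $\sigma_a(x):=(1-x_a)x+x_a\mathbf e_a$, where $\mathbf e_a$ is the $a$-th vertex. The average of $\sigma_a(x)$ over $a$ is $x$. The function $\psi(x):=\sum_c\sqrt{x_c(1-x_c)}$ is concave and at most $n$, and
\begin{equation}\label{eq:psi}
1-\sum_cx_c^2\le\frac{\psi(x)}2,\qquad\frac1n\sum_a\psi(\sigma_a(x))\le\Bigl(1-\frac1{12n}\Bigr)\psi(x).
\end{equation}
The first inequality holds because $\sqrt{x_c(1-x_c)}\le\frac12$. For the second, consider a coordinate $\xi=x_c\in(0,1)$; coordinates equal to $0$ or $1$ do not move. For uniform $a$, let $\alpha=\sigma_a(x)_c/\xi$ and $\beta=(1-\sigma_a(x)_c)/(1-\xi)$. Both have mean $1$, so $\E\sqrt{\alpha\beta}=1-\frac12\E(\sqrt\alpha-\sqrt\beta)^2$. When $a=c$, we have $\alpha=2-\xi$ and $\beta=1-\xi$, so $(\sqrt\alpha-\sqrt\beta)^2\ge(\sqrt2-1)^2>\frac16$. This proves~\eqref{eq:psi}. For $x\in\Delta^G$, write $\Psi(x):=\sum_g\psi(x_g)$.

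\medskip\noindent\emph{Step 3: The tree.} Let $B_\ell:=nm(1-\frac1{24n})^\ell$, and let $L=O(n\log m)$ be the first index with $B_L<2n^4$. Put $K_*:=nm$ and, for $\ell<L$,
\[
J_\ell:=\lfloor B_\ell/(2n^4)\rfloor\ge B_\ell/(4n^4),\qquad K_\ell:=n^2J_\ell+1 .
\]
A point $\omega=(\omega_*,(\omega_u)_u)\in X$ assigns some $x_u\in\Delta^G$ to every node:
\[
x_\varnothing:=w(\omega_*),\qquad x_{ub,g}:=\sum_{a\in H}w_g(\omega_u)_a\,\sigma_{a-b}(x_{u,g}).
\]
Each $x_u$ is the average of its children. Let $\A_u$ be obtained by choosing a uniformly random leaf $u'$ below $u$ and rounding $x_{u'}$, and let $P_u:=\E P(\A_u)$. Then $P_u$ is also the average of its children, and the recipient of $g$ in $\A_u$ has distribution $x_{u,g}$.

The symmetries act as intended. An element $\gamma\in\Gamma$ moves $x_u$ and $P_u$ to the node $\gamma(u)$. An element of $H$ translates every $x_{u,g}$, and hence the index $a$ of every $P_u$, because $\sigma$ commutes with translations.

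\medskip\noindent\emph{Step 4: The equations.} For an internal node $u$ of depth $\ell$, let $\tau_u(t)$ be $t/m$ plus the sum, over $b,i,a$, of the total variation of $(P_{ub}-P_u)(i,a,\cdot)$ on $[0,t]$. This function is continuous and strictly increasing. Define checkpoints $t_1,\dots,t_{J_\ell}$ by $\tau_u(t_j)=j\,\tau_u(m)/J_\ell$. They depend continuously on $\omega$. They are unchanged by $H$, and $\gamma$ carries them to the node $\gamma(u)$. Let $y_{ub}\in\R^{K_\ell}$ list the numbers
\[
(P_{ub}-P_u)(i,a,t_j)\quad(i,a\in H,\ j\in[J_\ell]),\qquad\Psi(x_{ub})-\frac1n\sum_{b'}\Psi(x_{ub'}).
\]
Let $y_*\in W^{K_*}$ list the projections onto $W$ of $(P_\varnothing(i,a,t))_{a\in H}$, for $i\in H$ and $t\in[m]$. If $H$ acts on $V'$ by translating the index $a$, then $\omega\mapsto(y_*,y)$ is equivariant. By Lemma~\ref{lem:tree} it has a zero, which we now fix.

\medskip\noindent\emph{Step 5: Siblings are close at all times.} We claim that $\Psi(x_u)\le B_{|u|}$ for every node $u$. This is clear at the root. Suppose it holds at $u$, of depth $\ell<L$. The point $\omega_u$ splits at most $(n-1)K_\ell\le n^3J_\ell\le B_\ell/(2n)$ goods, which contribute at most $B_\ell/2$ to $\Psi(x_u)$. By concavity, their contribution does not increase on average over the children. The contribution of the other goods contracts by~\eqref{eq:psi}. All children have the same value of $\Psi$, so
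\[
\Psi(x_{ub})\le\Psi(x_u)-\frac{\Psi(x_u)-B_\ell/2}{12n}\le B_{\ell+1},
\]
which proves the claim.

Now choose $b$ uniformly, and sample $\A_{ub}$ and $\A_u$ independently. They differ on $g$ with probability $1-\sum_c(x_{u,g})_c^2\le\psi(x_{u,g})/2$. By~\eqref{eq:var} and convexity of $\|\cdot\|$, we get $\sum_b\|P_{ub}-P_u\|\le2n^2B_\ell$, and hence $\tau_u(m)\le3n^2B_\ell$. The array $P_{ub}-P_u$ vanishes at time $0$ and at every checkpoint. Therefore, for all $i,a,t$,
\begin{equation}\label{eq:step}
|(P_{ub}-P_u)(i,a,t)|\le\tau_u(m)/J_\ell\le12n^6 .
\end{equation}

\medskip\noindent\emph{Step 6: Choosing a leaf.} For a leaf $u$, give each good to its most likely recipient under $x_u$. By~\eqref{eq:psi}, this allocation differs from $\A_u$ on at most $\Psi(x_u)/2<n^4$ goods in expectation. Its profile is thus within $n^4$ of $P_u$ in every entry. Since $y_*=0$, the value $P_\varnothing(i,a,t)$ does not depend on $a$. So this allocation satisfies
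\[
c_t\le2\max_{i,a}|(P_u-P_\varnothing)(i,a,t)|+2n^4 .
\]
By~\eqref{eq:step}, this is at most $24n^6L+2n^4$ for every leaf. Along the path to a uniformly random leaf, each entry of the profile is a martingale with increments bounded by~\eqref{eq:step}. Its total displacement has second moment at most $144n^{12}L$. Summing these moments over the $n^2$ pairs $(i,a)$ gives $\E c_t\le24n^7\sqrt L+2n^4$. Some leaf therefore has cost at most $m$ times this quantity. \qed
\end{proof}

\section{Choosing the Arrival Sequence}\label{sec:seq}
The instances of Section~\ref{sec:lower} depend on the hard goods arriving first. It is not clear that control over the order should help in general, since a valuation can apply a different test to every bundle size, and to whichever goods have been allocated so far. We show that it removes the dependence on $m$ entirely. The valuations in the next two theorems need not be normalized.

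\begin{theorem}\label{thm:seq}
Let $n\ge2$ be a prime power and let the valuations be monotone. There are an order $\pi$ and an allocation sequence $S$ such that, for every agent $i$ and round $t$, agent $i$ envies nobody after some round $t'\ge0$ with $t-(n^2-2)\le t'\le t$. Consequently, every prefix is EF$(n^2-2)$, and for normalized valuations $\cost(S,\pi)\le(n^2-2)m$.
\end{theorem}

The idea is that an irrevocable process is a maximal simplex in the complex of partial allocations, with its vertices ordered by time. The cup product evaluates different cocycles on consecutive faces of such a simplex. It therefore lets the agents take turns at being satisfied.

Let $H=\Z_p^\nu$ have order $q$. A \emph{state} is a map from a subset of $G$ to $H$, and $H$ acts freely on nonempty states by translation. A \emph{chain} is a sequence of states $\A^0,\dots,\A^m$ in which $\A^0$ is empty and each state extends the previous one by one good. A \emph{labeling} is an equivariant map from nonempty states to $H$.

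\begin{lemma}\label{lem:chain}
Let $\lambda_1,\dots,\lambda_n$ be labelings and let $k:=(n+1)(q-1)-1$. There is a chain such that, for every $i\in[n]$, $a\in H$ and $t$ with $k<t\le m$, we have $\lambda_i(\A^{t'})=a$ for some $t'\in[t-k,t]$.
\end{lemma}
\begin{proof}
We may assume $m>k$. Put $K=\lfloor(m-1)/(q-1)\rfloor\ge1$, and fix $D+1$ of the goods, where $D=(q-1)K$. The nonempty states on these goods are exactly the faces of $E(K)$. Let $X$ be its barycentric subdivision. A simplex of $X$ is a sequence of states, each extending the previous one, and we order its vertices accordingly. The action of $H$ preserves this order, so cup products on $X/H$ are given by the usual front-face, back-face formula.

Send each vertex $\A$ to $\mathbf e_{\lambda_i(\A)}-\frac1q\mathbf 1\in W$ and extend affinely. This map is equivariant, and it has a zero on a simplex only if all $q$ labels occur on that simplex. By Fact~\ref{fact:cocycle}, the class $\mathrm{eu}(W)$ is thus represented by a $(q-1)$-cocycle $o_i$ that vanishes unless $\lambda_i$ takes all $q$ values on the simplex.

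For $j\ge1$, let $i(j)\in[n]$ be congruent to $j$ modulo $n$. The product
\[
o_{i(1)}\smile o_{i(2)}\smile\dots\smile o_{i(K)}
\]
represents $\mathrm{eu}(W)^K$, which is nonzero by Fact~\ref{fact:euler}. So it is nonzero on some $D$-simplex $(\A^1,\dots,\A^{D+1})$, in which $\A^t$ necessarily allocates exactly $t$ goods. Its value there is the product of the values of the $o_{i(j)}$ on the faces with indices
\[
I_j:=\{(j-1)(q-1)+1,\ \dots,\ j(q-1)+1\}.
\]
Every factor is nonzero, so $\lambda_{i(j)}$ takes all values on $I_j$, for each $j\le K$.

Complete the chain arbitrarily with the remaining goods. The blocks $I_j$ with $i(j)=i$ have $q$ elements, start every $n(q-1)$ steps, and the first starts at or before $n(q-1)$. Hence any $k+1$ consecutive positive integers contain one of them. A block contained in $[m]$ has $j\le K$, which proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:seq}]
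Identify $N$ with $H$, so that states are partial allocations. For one state in each orbit, let $\lambda_i$ be the index of a bundle that agent $i$ values most, and extend $\lambda_i$ equivariantly. Translation only renames the bundles, so $\lambda_i$ always names a most valuable bundle.

Take the chain of Lemma~\ref{lem:chain}, with $k=n^2-2$, and apply it with $a=i$. It gives a round $t'\in[t-k,t]$ in which agent $i$'s own bundle is her favorite. If $t\le k$, take $t'=0$. Let $Q$ consist of the at most $k$ goods allocated in rounds $t'+1,\dots,t$. Then, for every $j$,
\[
v_i(A_i^t)\ge v_i(A_i^{t'})\ge v_i(A_j^{t'})=v_i(A_j^t\setminus Q). \tag*{\qed}
\]
\end{proof}

Together with Section~\ref{sec:prelims} and Theorems~\ref{thm:lower-sub}--\ref{thm:upper-sub}, this proves Theorem~\ref{thm:main}. The same lemma handles any number of agents if a few goods may be withheld.

\begin{theorem}\label{thm:all}
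For every $n\ge2$, every $\varepsilon\in(0,1)$ and all monotone valuations, at least $(1-\varepsilon)m$ of the goods can be ordered and allocated so that every prefix is EF$k$, for some $k\le3n^2/\varepsilon$.
\end{theorem}
\begin{proof}
Choose a prime $p\in[n/\varepsilon,2n/\varepsilon]$, and let $H=\Z_p$ and $\ell=\lfloor p/n\rfloor$. In a state, the \emph{arc} at $a$ is the set of goods mapped to $\{a,\dots,a+\ell-1\}$. As above, choose labelings so that $\lambda_i$ names an arc that agent $i$ values most. Apply Lemma~\ref{lem:chain}, with $k<(n+1)p\le3n^2/\varepsilon$.

For $b\in\Z_p$, give agent $i$ the arc at $b+(i-1)\ell$ throughout the chain. These arcs are disjoint and miss fewer than $n$ residues. By averaging over $b$, some choice leaves at most $nm/p\le\varepsilon m$ goods unallocated. Delete the steps that add these goods. Lemma~\ref{lem:chain} holds for every label $a$, so each agent's own arc was her favorite at most $k$ steps ago. The proof of Theorem~\ref{thm:seq} now applies. \qed
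\end{proof}

For additive valuations, round-robin keeps every prefix EF1, however large $n$ is. For XOS valuations, the number of removed goods must grow polynomially with $n$.

\begin{proposition}\label{prop:n}
For all sufficiently large $n$, there is an instance with $n^2$ goods and normalized XOS valuations in which every order and allocation sequence has a round with $c_t=\Omega(\sqrt{n/\log n})$.
\end{proposition}
The proof is in Appendix~\ref{app:n}.

\section{Conclusion}
For a fixed prime-power number of agents, we determined the worst-case cumulative envy for the standard valuation classes, in both models of Goldberg et al. Under a given order, forbidding the exchanges of envy-cycle elimination costs a factor of $\sqrt{\log m}$ for submodular valuations and $m^{1/3}$ for XOS or general monotone valuations. Control over the order recovers this loss up to a constant.

Several questions remain. Does Theorem~\ref{thm:seq} hold, with some bound depending only on $n$, for six agents and complete allocations? What is the right dependence on $n$, between roughly $\sqrt n$ and $n^2$, and is EF1 in every round attainable for two agents? Finally, it would be interesting to know whether these processes can be found with polynomially many value queries.

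\appendix
\section{Omitted Proofs from Section~\ref{sec:upper}}
\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
Give $X$ its product cell structure, and note that $\dim X=\dim V$. The group permutes the cells freely. Indeed, if $(h,\gamma)$ stabilizes a cell, the first factor forces $h=0$. If $\gamma\ne1$, a shortest word $u$ with $\gamma_u\ne0$ is fixed by $\gamma$, and the cell in factor $u$ is moved. By Fact~\ref{fact:cocycle}, it suffices to find one equivariant map whose cocycle is nonzero on some cycle of the quotient.

For each $K$, choose an equivariant map $\Phi_K\colon E(K)\to W^K$ whose zeros lie in the interiors of top cells. Such a map is built skeleton by skeleton, since the action is free and $W^K\setminus\{0\}$ is $(\dim E(K)-2)$-connected. Fix a set $\mathcal R_K$ of orbit representatives for the top cells. By Facts~\ref{fact:cocycle} and~\ref{fact:euler}, some mod-$p$ cycle of $E(K)/H$ pairs nontrivially with $o_{\Phi_K}$. It lifts to an $H$-invariant cycle $z_K$ of $E(K)$ with
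\[
s_K:=\sum_{\sigma\in\mathcal R_K}z_K(\sigma)\,o_{\Phi_K}(\sigma)\ne0\quad\text{in }\F_p .
\]

Let $z$ be the product of these cycles over all factors of $X$. Permuting factors introduces no signs, because either $p=2$ or all factors have even dimension. So $z$ is $(H\times\Gamma)$-invariant, and it defines a cycle of the quotient. The products of representative cells form a set of representatives for the top cells of $X$. To see this, note that the first factor determines $h$, after which the $\gamma_u$ are determined from the root downwards.

Write points of $X$ as $(\omega_*,\omega')$. The map $\Phi'(\omega'):=(\Phi_{K_{|u|}}(\omega_u))_{u\in\T}\in V'$ is $\Gamma$-equivariant. Let $\rho\colon E(K_*)\to[0,1]$ be continuous and positive exactly on the interiors of the cells in $\mathcal R_{K_*}$. Define
\[
\Phi(\omega_*,\omega'):=\Bigl(\Phi_{K_*}(\omega_*),\ \sum_{h\in H}\rho(\omega_*-h)\;h\cdot\Phi'(\omega'-h)\Bigr).
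\]
This map is $(H\times\Gamma)$-equivariant, since the two actions commute. At a zero, $\omega_*$ is interior to a top cell, so exactly one coefficient $\rho(\omega_*-h)$ is nonzero. Then $\omega'$ is interior to a top cell as well. Hence $\Phi$ has no zero on the lower skeleton.

On a product of representative cells, $\Phi=(\Phi_{K_*},\rho\,\Phi')$. Deforming $\rho$ linearly to $1$ creates no zero on the boundary of this cell. The degree of $\Phi$ there is thus the product of the degrees on the factors. The value of $o_\Phi$ on the quotient cycle is therefore $\pm s_{K_*}\prod_{u\in\T}s_{K_{|u|}}\ne0$. \qed

\section{Omitted Proofs from Section~\ref{sec:seq}}
\subsection{Proof of Proposition~\ref{prop:n}}\label{app:n}
Let $m=n^2$, and let $w$ be the largest integer with $Y:=(1000w)^2\le n/(100\ln n)$. Thus $w=\Theta(\sqrt{n/\log n})$.

We first choose $M_3,\dots,M_n\in\{\pm1\}^G$ so that every $x\in\{0,\pm1\}^G$ with exactly $2Y$ nonzero entries satisfies $\cos(\langle M_i,x\rangle/\sqrt Y)\le\frac12$ for some $i$. For a uniformly random vector, this cosine has mean at most $1/e$. By Markov's inequality applied to $1+\cos$, it exceeds $\frac12$ with probability less than $0.92$. Since $(2m)^{2Y}\,0.92^{n-2}<1$ for large $n$, suitable vectors exist.

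Agents $1$ and $2$ are counters. For $i\ge3$, put $\alpha_i(B):=\langle M_i,\mathbf 1_B\rangle/\sqrt Y$, and give agent $i$ the valuation of Lemma~\ref{lem:xos} with $R=4$ and $\theta_b=\alpha_i+b\pi/2$.

Suppose that some process has $c_t<w/100$ in every round, and let $j\in\{1,2\}$ and $i\ge3$. Since $j$ is a counter, $|A_i^t|\le|A_j^t|+w$. The valuation $v_i$ is within $w/16$ of a function of the bundle size with slope at least $\frac12$, so also $|A_i^t|\ge|A_j^t|-w$. Some agent ends with at least $n$ goods. Hence both counters end with at least $n-w\ge2Y$ goods, and every agent ends with at least $Y$.

Let $B_a$ be the first $Y$ goods received by agent $a$. Taking $x=\mathbf 1_{B_1}-\mathbf 1_{B_2}$, we find $i\ge3$ with $\delta(\alpha_i(B_1),\alpha_i(B_2))\ge1$. By the triangle inequality, some $j\in\{1,2\}$ has $\delta(\alpha_i(B_j),\alpha_i(B_i))\ge\frac12$. Choose $b$ by~\eqref{eq:phase}, and consider a round $t$ with $|A_j^t|=Y+(2b+1)w$.

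In this round, $A_j^t$ consists of $B_j$ and at most $7w$ further goods, and $A_i^t$ consists of $B_i$ and at most $8w$ further goods. These change the two angles by at most $15w/\sqrt Y=0.015$ in total. Lemma~\ref{lem:xos} gives
\[
c_t\ge\frac w{32}\Bigl(\frac1{2\sqrt2}-0.015\Bigr)>\frac w{100},
\]
a contradiction. \qed

\end{document}
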